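# CONSISTENT VARIABLE SELECTION WITHOUT SMOOTHNESS IN BOUNDED ADDITIVE MODELS WITH INDEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that consistent variable selection needs no smoothness when the regression function is bounded, the errors are independent of the covariates, and the design density is bounded away from zero and infinity on a cube. In fixed dimension, one procedure is strongly consistent for all such models, whatever the error distribution. In the additive case, each component is determined, up to a constant, by the joint distribution of its own covariate and the response. We also find the exact cost of giving up smoothness. Let an additive regression function take values in $[0,R]$, let the design density vary by a factor of at most $\Gamma$, and let the errors be Gaussian with known variance. The smallest gap between the levels of a component that can be detected uniformly, with no false selections, is then asymptotically $(2/\pi)R\log\Gamma\cdot\log\log n/\log n$. Under the same conditions, half of this number is the asymptotic minimax absolute error for the slope in a partially linear model. Universal consistency is impossible if either independence of the errors or boundedness is dropped.

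*Key words and phrases:* Exact minimax constant, identification, linear programming, orthogonal polynomials, partially linear model, universal consistency.

## 1. Introduction

The additive model (Stone (1985)) is a standard setting for choosing covariates without assuming that their effects are linear. Xue (2009) showed that polynomial splines with a SCAD penalty recover the relevant covariates with probability tending to one. Other approaches include spline BIC (Huang and Yang (2004)), COSSO (Lin and Zhang (2006)), sparse backfitting (Ravikumar, Lafferty, Liu and Wasserman (2009)), the adaptive group LASSO (Huang, Horowitz and Wei (2010)), and comparison of projections (Wahl (2014)). Comminges and Dalalyan (2012) treated non-additive functions.

The selection theorems in these papers assume smoothness, or a rate of approximation. Theorem 3 of Xue (2009) shows why. The penalty level has to tend to zero, but more slowly than the estimation error, so a rate of estimation must be available. With dependent covariates the difficulty is real, since the unresolved part of one component can pass for the effect of another covariate.

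General results suggest that such assumptions cannot be avoided. Ritov and Bickel (1990) showed that, without smoothness, the slope in a partially linear model cannot be estimated at any polynomial rate. Shah and Peters (2020) proved that a conditional independence test that is valid for all absolutely continuous distributions has no power beyond its level. Boeken, Skapinakis, Genin and Mooij (2026) and Sutherland (2026) obtained pointwise impossibility results. In particular, the latter rules out a universally consistent test of whether covariates can be discarded.

We show that the usual regression model with independent errors escapes these obstructions to consistency. Suppose that the regression function is bounded, and that the unknown design density is bounded away from zero and infinity on the unit cube. Our results are as follows.

1. Each additive component is identified, up to a constant, by the distribution of its own covariate and the response (Theorem 1).
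2. In fixed dimension there is a strongly consistent selector that needs no smoothness, no error moments, and no knowledge of any bound. It does not need additivity either (Theorem 2).
3. In additive models with known bounds, false selections can be controlled in finite samples while all signals exceeding a multiple of $\log\log n/\log n$ are found. The guarantee is uniform over tight families of error distributions, and $\log d$ may be a fractional power of $n$ (Theorem 3).
4. For Gaussian errors with known variance and $\log d=n^{o(1)}$, we obtain the detection boundary with its exact constant (Theorem 4). This gives the exact asymptotic minimax risk for the slope in a bounded partially linear model (Corollary 1).
5. Result 2 fails if either independence of the errors or boundedness is removed (Theorem 5).

To our knowledge, results 1–4 are new. The rates are logarithmic, so the results describe what is possible. They do not offer a replacement for spline methods when smoothness can be trusted.

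Section 2 gives the assumptions and the identification theorem. The selectors are defined in Section 3, and their properties are stated in Section 4. Section 5 gives examples. All proofs are in the Appendix.

## 2. The Model

We observe independent copies $\{\mathbf X_i,Y_i\}_{i=1}^n$ of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\ldots,X_d)^T\in[0,1]^d$ and

$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\alpha_0+\sum_{l=1}^d\alpha_l(x_l).\tag{2.1}$$

The index $l$ is irrelevant if $m$ agrees almost everywhere with a function that does not involve $x_l$. In (2.1) this means that $\alpha_l$ is constant almost everywhere. Let $\mathcal S_0$ be the set of relevant indices, and let $\mathbf X_{-l}$ denote the covariates other than $X_l$. For constants $\Gamma>1$ and $R>0$, we use the following assumptions.

**(A1)** For each $l$, given $\mathbf X_{-l}=\mathbf z$, the covariate $X_l$ has a density with $c_l(\mathbf z)\le p_l(x|\mathbf z)\le\Gamma c_l(\mathbf z)$ on $[0,1]$, for some measurable $c_l$.

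**(A2)** The function $m$ is Borel measurable, and $0\le m\le R$.

**(A3)** The error $\varepsilon$ is independent of $\mathbf X$.

Necessarily $1/\Gamma\le c_l\le1$. Assumption (A1) follows from the customary condition

**(A1′)** $\mathbf X$ has a density $p$ on $[0,1]^d$ with $\sup p\le\Gamma\inf p$.

The error need not have a mean or a density. Since a constant can be moved into $\varepsilon$, (A2) restricts only the oscillation $\operatorname{osc}m=\sup m-\inf m$ when the error distribution is unspecified. Write $\varphi$ for the characteristic function of $\varepsilon$, and $\mathcal F\mu(t)=\int e^{\mathrm itu}\mu(du)$ for a finite signed measure $\mu$.

**Theorem 1.** *Under* (2.1) *and* (A1)–(A3), *with $\Gamma$, $R$ and $\varphi$ unknown, the distribution of $(X_l,Y)$ determines $\alpha_l$ almost everywhere up to a constant. Specifically, for almost all $(x,x')$, the ratio $E(e^{\mathrm itY}|X_l=x)/E(e^{\mathrm itY}|X_l=x')$ extends from a neighborhood of $t=0$ to a meromorphic function $\Phi$, and*

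$$\alpha_l(x)-\alpha_l(x')=\lim_{s\to\infty}s^{-1}\log\Phi(-\mathrm is).$$

The reason is that a change in $X_l$ acts on $Y$ in two different ways. Its own component translates the conditional distribution. Dependence among the covariates only reweights the distribution of the remaining components. A bounded reweighting of a compactly supported distribution cannot be a nonzero translation.

## 3. Selection by Linear Programming

Throughout, $n\ge16$, $A_n=\log\log n$, $r_n=A_n/\log n$, and $K=\lceil2/r_n\rceil$.

### 3.1. Cells and empirical transforms

Divide $[0,1]$ into $N$ intervals of equal length. We use one of two families $\mathcal C$ of cells, with common volume $1/V$.

- *Slabs* are the sets $\{\mathbf x:x_l\in I\}$, with $I$ one of the intervals. Here $V=N$, and an *$l$-pair* is an ordered pair of slabs in direction $l$.
- *Cubes* are products of $d$ of the intervals. Here $V=N^d$, and an *$l$-pair* is an ordered pair of cubes whose sides agree in all directions other than $l$.

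For $C\in\mathcal C$, set

$$\hat\psi_C(t)=\frac Vn\sum_{i=1}^ne^{\mathrm itY_i}1\{\mathbf X_i\in C\},\qquad e_n=2V\sqrt{\frac{\log\{4|\mathcal C|(K+1)n^2\}}n}.$$

The transforms are evaluated on $T=\{\tau j/K:0\le j\le K\}$, with $\tau$ given below. For complex $z$, write $|z|_*=\max(|\mathrm{Re}\,z|,|\mathrm{Im}\,z|)$.

### 3.2. Selectors with known bounds

Consider nonnegative measures $a,a'$ on the grid $\{0,1/n,2/n,\ldots\}\cap[0,R]$ such that

$$a\le\Gamma a',\qquad a'\le\Gamma a.\tag{3.1}$$

Take $\tau=1/A_n$. Call $(C,C')$ *compatible* if (3.1) has a solution in which $a'$ has mass one and

$$|\hat\psi_C(t)\mathcal Fa'(t)-\hat\psi_{C'}(t)\mathcal Fa(t)|_*\le4\Gamma^2e_n,\qquad t\in T.\tag{3.2}$$

Let $\hat{\mathcal S}$ be the set of $l$ for which some $l$-pair of slabs is incompatible.

If $\varepsilon\sim N(0,\sigma^2)$ with $\sigma$ known, take $\tau=\sqrt{\log n}/A_n$, drop the constraint on the mass, and replace (3.2) by

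$$|\hat\psi_C-\varphi\mathcal Fa|_*\le2\Gamma e_n,\qquad|\hat\psi_{C'}-\varphi\mathcal Fa'|_*\le2\Gamma e_n\qquad\text{on }T.\tag{3.3}$$

Denote the resulting selector by $\hat{\mathcal S}_G$. Each selector is computed from $dN^2$ linear feasibility problems with $O(nR)$ unknowns. The decision on $X_l$ uses only the pairs $(X_{il},Y_i)$.

### 3.3. A selector with no tuning parameters

Use cubes, with $N=\lceil\log n\rceil$, $R=A_n$ and $\tau=1/A_n$. Let $\hat\Gamma_l$ be the least integer $\Gamma\in[2,n]$ for which all $l$-pairs are compatible in the sense of (3.2), and set $\hat\Gamma_l=n$ if there is none.

Let $\bar Z_C$ be the average of $\arctan Y_i$ over the observations in $C$, or zero if there are none. Let $D_l$ be the average of $|\bar Z_C-\bar Z_{C'}|$ over all $l$-pairs. Define

$$\hat{\mathcal S}_U=\{l:D_l\ge1/\hat\Gamma_l\}.\tag{3.4}$$

- **Remark 1**: Rule (3.4) compares the estimated size of an effect with a threshold, as spline SCAD does. Here the threshold stays away from zero for irrelevant covariates and tends to zero for relevant ones. Thus no rate of convergence for $D_l$ is needed.
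- **Remark 2**: The cross-multiplication in (3.2), which removes the unknown error distribution, is borrowed from blind channel identification (Xu, Liu, Tong and Kailath (1995)). The constant $\Gamma$ resembles the sensitivity parameter of Rosenbaum (2002). Identification through extreme outcomes appears in D'Haultfœuille and Maurel (2013). Closest to Theorem 1 is Ben-Moshe and Genesove (2026), who identify a frontier with endogenous inputs from a common support point, and use panel data to handle noise. Goldenshluger and Tsybakov (2004) studied endpoint estimation under additive noise.
- **Remark 3**: The scale $r_n$ and the use of moment matching are familiar from Gaussian mixture problems; see Cai and Low (2011), Wu and Yang (2020) and Kotekal (2024). The main new step here is Lemma A.2. It gives an asymptotically sharp bound on the translation that a reweighting can imitate in finitely many moments.

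## 4. Asymptotic Properties

We first state universal consistency.

**Theorem 2.** *Let $d$ be fixed and $Y=m(\mathbf X)+\varepsilon$. Suppose that $m$ is a bounded Borel function, additive or not, that $\mathbf X$ has a density bounded away from zero and infinity on $[0,1]^d$, and that $\varepsilon$ is independent of $\mathbf X$. Then, with probability one, $\hat{\mathcal S}_U=\mathcal S_0$ for all sufficiently large $n$.*

Consequently, any estimator refitted on $\hat{\mathcal S}_U$ eventually coincides with the same estimator fitted on the true submodel.

For uniform results we measure the strength of a component by its *gap*

$$\Delta_l=\max_{I,I'}\Big(\inf_I\alpha_l-\sup_{I'}\alpha_l\Big),$$

where $I,I'$ range over the $N$ intervals. If $\alpha_l$ lies in a fixed Hölder ball and $N=\lceil\exp\sqrt{\log n}\rceil$, then $\Delta_l=\operatorname{osc}\alpha_l+o(r_n)$.

Let $\mathcal S(\delta)=\{l:\Delta_l\ge\delta\}$. We ask a selector to contain $\mathcal S(\delta)$ and be contained in $\mathcal S_0$. This gives exact recovery when all relevant components have gap at least $\delta$, and it also allows for components that are too weak or too irregular to be found. For fixed $\Gamma$ and $R$, put

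$$\delta_n=\frac2\pi\,R\log\Gamma\;\frac{\log\log n}{\log n}.$$

**Theorem 3.** *Assume* (2.1) *and* (A1)–(A3), *with $\Gamma$ and $R$ known.*

(a) *For all $n\ge16$, all $d$ and $N$, and every error distribution, $P(\hat{\mathcal S}\subset\mathcal S_0)\ge1-n^{-2}$.*

(b) *Fix $c\in(0,1]$ and $t_0,\zeta>0$. Let $N=n^{o(1)}$ and $\log d\le n^{1-c+o(1)}$. For all large $n$, uniformly over the models with $|\varphi|\ge1/2$ on $[0,t_0]$,*

$$P\{\mathcal S(4(1+\zeta)\delta_n/c)\subset\hat{\mathcal S}\subset\mathcal S_0\}\ge1-n^{-2}.$$

Every tight family of error distributions satisfies the condition on $\varphi$ for some $t_0$. The next theorem shows that the order $r_n$ cannot be improved, and that $\delta_n$ is the exact boundary for Gaussian errors.

**Theorem 4.** *Assume* (2.1) *and* (A1)–(A3), *with $\varepsilon\sim N(0,\sigma^2)$ and with $\Gamma$, $R$ and $\sigma>0$ fixed and known. Let $d\ge2$, $\log d=n^{o(1)}$, $N\to\infty$ and $N=n^{o(1)}$. Fix $\zeta\in(0,1)$.*

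(a) *For all large $n$, uniformly over these models,*

$$P\{\mathcal S((1+\zeta)\delta_n)\subset\hat{\mathcal S}_G\subset\mathcal S_0\}\ge1-n^{-2}.$$

(b) *For any selectors $\tilde{\mathcal S}_n$, there are such models $P_{0,n}$ and $P_{1,n}$, with $1\notin\mathcal S_0$ under $P_{0,n}$ and $1\in\mathcal S((1-\zeta)\delta_n)$ under $P_{1,n}$, for which*

$$P_{0,n}(1\in\tilde{\mathcal S}_n)+P_{1,n}(1\notin\tilde{\mathcal S}_n)\ge1-o(1).$$

*These models can be chosen to satisfy* (A1′), *with a continuous density, continuous components, and linear $\alpha_1$.*

The selectors in (b) may use all the covariates. Thus, in the worst case and to first order, observing the other covariates does not help in deciding on $X_l$.

**Corollary 1.** *Let $\mathcal P$ consist of all models $Y=\theta X_1+g(X_2)+\varepsilon$ that satisfy* (A1′), (A2) *and* (A3), *with $\varepsilon\sim N(0,\sigma^2)$, for fixed $\Gamma$, $R$ and $\sigma>0$. Then*

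$$\inf_{\hat\theta}\sup_{\mathcal P}E|\hat\theta-\theta|=\{1+o(1)\}\frac{R\log\Gamma}{\pi}\,\frac{\log\log n}{\log n}.$$

The slope is therefore uniformly estimable over $\mathcal P$, although $g$ and the design density have no regularity beyond their bounds. The leading constant does not involve $\sigma$.

Finally, we show that two assumptions of Theorem 2 cannot be removed, even for additive $m$. The proof uses repeated small perturbations, in the spirit of Ritov and Bickel (1990) and Dembo and Peres (1994). Sutherland (2026) proves impossibility for unrestricted models.

**Theorem 5.** *Fix $d\ge2$ and $\Gamma>1$. Consider either of the following classes of additive models satisfying* (A1′).

(a) *The density and components are continuous, $Y\in\{0,1\}$, and $E(Y|\mathbf X)=m(\mathbf X)$.*

(b) *The components are square integrable, and $\varepsilon$ is independent of $\mathbf X$ with mean zero and finite variance.*

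*Suppose that $P(1\in\tilde{\mathcal S}_n)\to1$ for every member of the class with $1\in\mathcal S_0$. Then $\limsup_nP(1\in\tilde{\mathcal S}_n)=1$ for some member with $1\notin\mathcal S_0$.*

## 5. Examples

### 5.1. Misleading marginal regressions

Let $p(x_1,x_2)=1+(2x_1-1)(2x_2-1)/2$, so that $\Gamma=3$, and let the errors have mean zero. If $m(\mathbf x)=x_2$, then $X_1$ is irrelevant, but $E(Y|X_1=x)=1/2+(2x-1)/12$. If $m(\mathbf x)=x_2+(1-x_1)/6$, then $X_1$ is relevant, but $E(Y|X_1)$ is constant.

Screening by marginal regression (Fan, Feng and Song (2011)) is misled in both cases. By Theorem 1, the distribution of $(X_1,Y)$ gives the correct $\alpha_1$ in both, even if $X_2$ is never recorded.

### 5.2. Designs in high dimension

Let $p(\mathbf x)\propto\exp\{\sum_{l<d}J_l(x_l,x_{l+1})\}$, with unknown measurable functions $|J_l|\le J$. Then (A1) holds with $\Gamma=e^{4J}$ for every $d$, so these designs are covered by Theorems 3 and 4(a).

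Designs whose support is not a product set are not covered. An example is the correlated design $X_l=(W_l+2U)/3$, with independent uniform $W_l$ and $U$, in the simulations of Xue (2009).

## Appendix

We use the following classical facts about the density $W_b(u)=(2b)^{-1}\operatorname{sech}\{\pi u/(2b)\}$. Its moment generating function is $1/\cos(bt)$ for $|t|<\pi/(2b)$. Its monic orthogonal polynomials are rescaled Meixner–Pollaczek polynomials (Koekoek, Lesky and Swarttouw (2010, Sec. 9.7)), and satisfy

$$H_{j+1}(u)=uH_j(u)-b^2j^2H_{j-1}(u),\qquad\int H_j^2W_b=(j!)^2b^{2j}.\tag{A.1}$$

Also, the monic Chebyshev polynomial of degree $r$ for an interval of length $L$ is bounded there by $2(L/4)^r$. Polynomials denoted by $q$ are real.

**Proof of Theorem 1.** Let $\nu_x$ be the conditional distribution of $m(\mathbf X)-\alpha_l(X_l)$ given $X_l=x$. It has compact support, and (A1) gives $\nu_x\le\Gamma^2\nu_{x'}$ for all $x,x'$. By (A3),

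$$E(e^{\mathrm itY}|X_l=x)=e^{\mathrm it\alpha_l(x)}\mathcal F\nu_x(t)\varphi(t).$$

Since $\varphi\ne0$ near the origin, $\Phi(t)=e^{\mathrm it\{\alpha_l(x)-\alpha_l(x')\}}\mathcal F\nu_x(t)/\mathcal F\nu_{x'}(t)$, a ratio of entire functions. At $t=-\mathrm is$, the last quotient lies in $[\Gamma^{-2},\Gamma^2]$. The result follows. ∎

### A.1. Lemmas for the upper bounds

Fix $\eta\in(0,1)$, $c\in(0,1]$ and $\kappa\in\{0,1/2\}$. Put

$$\tau=\frac{(\log n)^\kappa}{A_n},\qquad k_n=\Big\lfloor\frac{c(1-\eta)}{4(1-\kappa)r_n}\Big\rfloor,\qquad B=2A_n,\qquad\bar q(u)=\frac1\eta\int_0^\eta q^2(u+v)\,dv.$$

The $o(1)$ terms in the conclusions below are uniform whenever those in the hypotheses are.

**Lemma A.1.** *Let $\xi$ be a signed measure on $[0,B]$ with total variation $O(1)$ and $\max_T|\mathcal F\xi|\le n^{-c/2+o(1)}$. Then, uniformly over $q$ of degree at most $k_n$,*

$$\Big|\int\bar q\,d\xi\Big|\le n^{-c\eta/2+o(1)}\min_{[0,B]}\bar q.$$

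**Proof.** Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. Put $\xi_j=\int u^jd\xi$ and $P(s)=\sum_{j\le K}(\mathrm i\tau s)^j\xi_j/j!$. For $s\in[0,1]$,

$$|P(s)-\mathcal F\xi(\tau s)|\le O(1)\frac{(B\tau)^{K+1}}{(K+1)!}\le n^{-1+o(1)}.$$

The Lagrange basis polynomial $\prod_{j\ne i}(Ks-j)/(i-j)$ for the nodes $j/K$ has norm at most $(2K)^K/\{i!(K-i)!\}$. These norms sum to at most $(4e)^K=n^{o(1)}$. Hence $\|P\|_1\le n^{-c/2+o(1)}$. For $j\le2k_n\le K$, this gives

$$|\xi_j|\le(K/\tau)^{2k_n}n^{-c/2+o(1)}\le n^{-c\eta/2+o(1)},$$

because $\log(K/\tau)=\{1-\kappa+o(1)\}A_n$.

Now fix $u\in[0,B]$, and expand $q$ in Legendre polynomials:

$$q(x)=\sum_{j\le k_n}b_j\sqrt{2j+1}\,L_j\{2(x-u)/\eta-1\},\qquad\sum_jb_j^2=\bar q(u).$$

The Legendre recurrence gives $\|L_j\|_1\le3^j$. By the Cauchy–Schwarz inequality, for $v\in[0,\eta]$,

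$$\|q(\cdot+v)\|_1\le(k_n+1)\{3(2B+3)/\eta\}^{k_n}\bar q(u)^{1/2}=n^{o(1)}\bar q(u)^{1/2}.$$

Thus $\|\bar q\|_1\le n^{o(1)}\bar q(u)$. Combine this with the bound on the $\xi_j$. ∎

**Lemma A.2.** *Let $\nu$ be a nonzero finite measure on a compact interval, and let $\rho_0,\rho_1$ be probability measures on a compact interval $D$ of positive length. Suppose that the two lengths sum to at most $L$. Let $\gamma,\delta>0$ and $\lambda=(\gamma+\eta)/\delta$. Assume that*

$$\int e^{\lambda v}d\rho_1\ge e^{\lambda\delta}\int e^{\lambda v}d\rho_0,\qquad\int e^{-\lambda v}d\rho_0\ge e^{\lambda\delta}\int e^{-\lambda v}d\rho_1,\tag{A.2}$$

*and that, for every $q$ of degree at most $k$,*

$$e^{-\gamma}\int q^2d(\nu*\rho_0)\le\int q^2d(\nu*\rho_1)\le e^\gamma\int q^2d(\nu*\rho_0).\tag{A.3}$$

*Then, for each integer $1\le r\le k$,*

$$\delta\le\frac{(\gamma+2\eta)L}{2\pi(k-r+1)}\Big\{\frac{72e^\gamma(\gamma+2)}{\eta^2}\Big\}^{1/(2r)}.$$

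**Proof.** *Step 1: a tail bound.* For $q$ of degree at most $k$, define

$$g(x)=\int q^2(u+x)\nu(du),\qquad w(x)=\int e^{-\lambda|x-v|}(\rho_0+\rho_1)(dv).$$

Apply the upper bound in (A.3) to $q(\cdot+s)$, multiply by $e^{-\lambda s}$, and integrate over $s>0$. This gives

$$\int gw_1\le e^\gamma\int gw_0,\qquad w_j(x)=\int_{v\le x}e^{-\lambda(x-v)}\rho_j(dv).$$

To the left of $D$ we have $w_0=0$, and on $D$ we have $w_0\le w$. To the right of $D$ we have $w=w_0+w_1$ and, by (A.2), $w_0\le e^{-\gamma-\eta}w_1$. Writing $D_+$ for this half-line,

$$(1-e^{-\eta})\int_{D_+}gw_1\le e^\gamma\int_Dgw,\qquad\text{so}\qquad\int_{D_+}gw\le\frac{4e^\gamma}\eta\int_Dgw.$$

Reflecting the line and exchanging $\rho_0$ and $\rho_1$ gives the same bound on the left. Therefore

$$\int_{\mathbb R}gw\le\frac{9e^\gamma}\eta\int_Dgw.\tag{A.4}$$

*Step 2: a random translation.* Let $\mu=\nu*(w1_D\,dx)$. This measure has a density and is carried by an interval of length $L$. Let $S$ have density $W_b$, with $b=\pi\delta/\{2(\gamma+2\eta)\}$. Then

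$$Ee^{\lambda|S|}\le\frac2{\cos(b\lambda)}=\frac2{\sin[\pi\eta/\{2(\gamma+2\eta)\}]}\le\frac{2(\gamma+2)}\eta.$$

Since $w(x-S)\le e^{\lambda|S|}w(x)$, (A.4) yields

$$\int Eq^2(u+S)\mu(du)\le Ee^{\lambda|S|}\int_{\mathbb R}gw\le\frac{18e^\gamma(\gamma+2)}{\eta^2}\int q^2d\mu.\tag{A.5}$$

*Step 3: the choice of $q$.* Let $P$ minimize $\int P^2d\mu$ over monic polynomials of degree $k-r$, with minimum $\Lambda>0$. Let $q$ be $P$ times the monic Chebyshev polynomial of degree $r$ for the interval carrying $\mu$. Then $\int q^2d\mu\le4(L/4)^{2r}\Lambda$.

On the other hand, Taylor's formula and orthogonality show that

$$E\{q(u+S)H_r(S)\}=\binom kr EH_r^2(S)\,Q(u),$$

with $Q$ monic of degree $k-r$. By the Cauchy–Schwarz inequality and (A.1),

$$\int Eq^2(u+S)\mu(du)\ge\binom kr^2(r!)^2b^{2r}\int Q^2d\mu\ge\{b(k-r+1)\}^{2r}\Lambda.$$

Insert both bounds in (A.5), cancel $\Lambda$, and take the $2r$-th root. ∎

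We now return to the regression model. For slabs we assume (2.1) and (A1). For cubes we assume (A1′), but not additivity. Define the measure

$$\omega_C(\cdot)=V\,P\{m(\mathbf X)\in\cdot\,,\ \mathbf X\in C\}.$$

Its mass lies in $[1/\Gamma,\Gamma]$, and $E\hat\psi_C=\varphi\mathcal F\omega_C$ by (A3). Both cells of an $l$-pair satisfy

$$\nu*\rho_C\le\omega_C\le\Gamma\,\nu*\rho_C\tag{A.6}$$

with the same $\nu$, as follows.

- For slabs, $\rho_C$ is the distribution of $\alpha_l$ at a uniform point of the defining interval, and $\nu(\cdot)=E[c_l(\mathbf X_{-l})1\{m(\mathbf X)-\alpha_l(X_l)\in\cdot\}]$.
- For cubes, $\rho_C$ is the distribution of $m$ at a uniform point of $C$, and $\nu$ puts mass $\inf p$ at zero.

In both cases, $\nu$ and the pair $\rho_C,\rho_{C'}$ are carried by two intervals of total length at most $\operatorname{osc}m$.

**Lemma A.3.** *Let $\Gamma$ be fixed, $\gamma=2\log\Gamma+\eta$, and $0\le m\le A_n$. Let $(C,C')$ be an $l$-pair such that $(\rho_1,\rho_0)=(\rho_C,\rho_{C'})$ satisfies* (A.2) *for some $\delta>0$. Let $\beta$ be a probability measure on $[0,R']$, where $R'\le A_n$. Suppose that there are measures $\mu_1,\mu_0$ on $[0,B]$ with $\mu_1\le\Gamma\mu_0$, $\mu_0\le\Gamma\mu_1$, and*

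$$\max_T|\mathcal F(\omega_C*\beta-\mu_1)|+\max_T|\mathcal F(\omega_{C'}*\beta-\mu_0)|\le n^{-c/2+o(1)}.$$

*Then*

$$\delta\le\{1+o(1)\}\frac{2(1-\kappa)(2\log\Gamma+3\eta)(\operatorname{osc}m+R'+2\eta)}{\pi c(1-\eta)}\,r_n.\tag{A.7}$$

**Proof.** Since $0\in T$, the masses of $\mu_0$ and $\mu_1$ are bounded, so Lemma A.1 applies. Also, $\min_{[0,B]}\bar q\le\Gamma\int\bar q\,d(\omega_C*\beta)$. Hence, uniformly over $q$ of degree at most $k_n$,

$$\int\bar q\,d\mu_1=\{1+o(1)\}\int\bar q\,d(\omega_C*\beta),$$

and likewise for $\mu_0$ and $C'$. For large $n$, the integrals of $\bar q$ against $\omega_C*\beta$ and $\omega_{C'}*\beta$ are therefore within a factor $\Gamma e^\eta$ of each other.

By (A.6), condition (A.3) holds with $k=k_n$ and with $\nu$ replaced by $\nu*\beta*\mathrm{Uniform}[0,\eta]$. Enlarge $D$ by $\eta$, so that it has positive length. Apply Lemma A.2 with $L=\operatorname{osc}m+R'+2\eta$ and $r=\lceil\sqrt{k_n}\rceil$. ∎

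### A.2. Proofs of the upper bounds

Let $\Omega_n$ be the event that $|\hat\psi_C(t)-E\hat\psi_C(t)|\le e_n$ for all $C\in\mathcal C$ and $t\in T$. Hoeffding's inequality, applied to the real and imaginary parts, gives $P(\Omega_n)\ge1-n^{-2}$.

**Proof of Theorems 3 and 4(a).** Work on $\Omega_n$. Let $l\notin\mathcal S_0$ and let $(C,C')$ be an $l$-pair. Then $m(\mathbf X)$ is almost surely a function of $\mathbf X_{-l}$, so $\omega_C\le\Gamma\omega_{C'}$ and $\omega_{C'}\le\Gamma\omega_C$.

Divide both measures by the mass of $\omega_{C'}$ and round their arguments down to the grid, obtaining $a$ and $a'$. Rounding preserves (3.1), and changes a transform on $T$ by at most $\tau/n\le e_n$ times the mass. Without rounding or sampling error, the left side of (3.2) would vanish. It is thus at most

$$(1+\Gamma)e_n+(\Gamma+\Gamma^2)e_n\le4\Gamma^2e_n.$$

Similarly, the rounded measures without normalization satisfy (3.3). So every $l$-pair is compatible. This proves Theorem 3(a) and the inclusion $\hat{\mathcal S}_G\subset\mathcal S_0$. The argument applies to cubes as well.

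Next suppose that $\Delta_l>0$ and that $l$ is not selected. The pair of slabs attaining $\Delta_l$ satisfies (A.2) with $\delta=\Delta_l$, and has a feasible $(a,a')$. Note that $e_n\le n^{-c/2+o(1)}$, with $c=1$ in Theorem 4.

For $\hat{\mathcal S}$, we have $|\varphi|\ge1/2$ on $T$ for large $n$. Then (3.2) gives

$$\max_T|\mathcal F(\omega_C*a'-\omega_{C'}*a)|=O(e_n).$$

Apply Lemma A.3 with $\kappa=0$, $\beta=a'$, $R'=R$, $\mu_1=\omega_{C'}*a$ and $\mu_0=\omega_{C'}*a'$. For small enough $\eta$ and large $n$, (A.7) gives $\Delta_l<4(1+\zeta)\delta_n/c$.

For $\hat{\mathcal S}_G$, we have $\varphi\ge\exp\{-\sigma^2\log n/(2A_n^2)\}=n^{-o(1)}$ on $T$. By (3.3), Lemma A.3 applies with $\kappa=1/2$, $c=1$, $R'=0$, $\beta$ the unit mass at zero, $\mu_1=a$ and $\mu_0=a'$. For small enough $\eta$ and large $n$, it gives $\Delta_l<(1+\zeta)\delta_n$. ∎

**Proof of Theorem 2.** After moving a constant into $\varepsilon$, assumptions (A1′) and (A2) hold with some integer $\Gamma_0\ge2$ and some $R_0$. Almost surely, for all large $n$, the event $\Omega_n$ occurs, $R_0\le A_n$, and $|\varphi|\ge1/2$ on $T$. Also, $e_n=n^{-1/2+o(1)}$.

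If $l\notin\mathcal S_0$, the first part of the preceding proof shows that $\hat\Gamma_l\le\Gamma_0$ eventually.

Let $l\in\mathcal S_0$. By Fubini's theorem, there are Lebesgue points $\mathbf x,\mathbf x'$ of $m$ that differ only in coordinate $l$ and have $m(\mathbf x)-m(\mathbf x')=2\delta>0$. The cubes $C,C'$ containing them form an $l$-pair, and $\rho_C,\rho_{C'}$ converge weakly to unit masses at $m(\mathbf x),m(\mathbf x')$.

Fix an integer $\Gamma\ge\Gamma_0$ and take $\eta=1/2$. Then (A.2) holds for large $n$. If the pair were compatible, Lemma A.3, applied as for $\hat{\mathcal S}$ but with $R'=A_n$, would give $\delta=O(A_nr_n)$. This is false for large $n$. The constraints (3.1) and (3.2) weaken as $\Gamma$ increases, so $\hat\Gamma_l>\Gamma$ eventually. Hence $\hat\Gamma_l\to\infty$ almost surely.

It remains to find the limit of $D_l$. Let $g(\mathbf x)=E\arctan\{m(\mathbf x)+\varepsilon\}$, a strictly increasing function of $m(\mathbf x)$. Let $g_N$ equal $E\{g(\mathbf X)|\mathbf X\in C\}$ on each cube $C$. This averaging is a contraction in $L_1(p)$ and converges for continuous functions, so $g_N\to g$ in $L_1$.

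Every cube has probability at least $1/(\Gamma_0N^d)$. Hoeffding's inequality and the Borel–Cantelli lemma show that $\bar Z_C-g_N|_C\to0$ uniformly in $C$, almost surely. Therefore

$$D_l\to\iiint|g(x_l,\mathbf z)-g(x_l',\mathbf z)|\,dx_l\,dx_l'\,d\mathbf z,$$

which is positive exactly when $l\in\mathcal S_0$. Thus $D_l\hat\Gamma_l$ tends to infinity for $l\in\mathcal S_0$ and to zero otherwise. ∎

### A.3. Lemmas for the lower bounds

The first lemma rests on a restricted range inequality of the kind developed by Mhaskar and Saff (1985). We prove the version that we need.

**Lemma A.4.** *Fix $\eta\in(0,1)$ and $s_0>0$, and let $L=(1+\eta)k$. For large $k$, there are probability densities $f_s$ on $[-L,L]$, $|s|\le s_0$, jointly continuous in $(s,u)$, such that $f_s$ and $W_1(\cdot-s)$ have the same first $k$ moments, and*

$$\sup_{|s|\le s_0,\ |u|\le L}|f_s(u)/W_1(u-s)-1|\to0\qquad\text{as }k\to\infty.$$

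**Proof.** Write $W=W_{1/2}$, and let $\|\cdot\|$ be the norm of $L_2(W)$. We have $W_1\le W^{1/2}\le2W_1$, $|W'|\le\pi W$, and

$$e^{-\pi|s|/2}\le W_1(u-s)/W_1(u)\le e^{\pi|s|/2}.\tag{A.8}$$

By (A.1), the orthonormal polynomials $P_j$ for $W$ have recurrence coefficients $j/2$. Thus $\|uq\|\le(j+1)\|q\|$ when $\deg q\le j$. Let $r=\lfloor\eta k/2\rfloor$ and $z_k=\{(k+r)/L\}^r$, which is exponentially small in $k$. For $\deg q\le k$ we have $\|u^rq\|\le(k+r)^r\|q\|$, and hence

$$\int_{|u|>L}q^2W\le z_k^2\|q\|^2,\qquad\int_{|u|>L}|q|W_1\le\|u^rq\|\Big(\int_{|u|>L}u^{-2r}du\Big)^{1/2}\le\sqrt{2L}\,z_k\|q\|.$$

For $i<j$, integration by parts gives $|\int P_j'P_iW|=|\int P_jP_iW'|\le\pi$. So $\|q'\|\le\pi(k+1)\|q\|$, and

$$\sup q^2W\le\int|(q^2W)'|\le\pi(2k+3)\|q\|^2.$$

Let $g_s$ be the unique polynomial of degree at most $k$ such that

$$\int_{-L}^Lq\,g_sW=\int_{|u|>L}q(u)W_1(u-s)\,du\qquad\text{whenever }\deg q\le k.$$

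It depends continuously on $s$. Taking $q=g_s$ gives $(1-z_k^2)\|g_s\|\le e^{\pi s_0/2}\sqrt{2L}\,z_k$. The supremum bound then gives $|g_s(u)|W(u)\le O(kz_k)W_1(u-s)$. The function $f_s=W_1(\cdot-s)+g_sW$ on $[-L,L]$ has the stated properties. ∎

The second lemma is a form of Fejér's classical averaging lemma. It allows a rapidly oscillating function of an observed covariate to stand in for an unobserved variable.

**Lemma A.5.** *Write $\mathbf w=(\mathbf x,y)$, with Lebesgue measure for $\mathbf x$, and Lebesgue measure or counting measure on $\{0,1\}$ for $y$. Let $F(\mathbf w,z)\ge0$ be measurable in $\mathbf w$, and continuous with period one in $z$. Suppose that $\sup_zF(\cdot,z)$ is integrable. Then, for fixed $n$ and bounded measurable $\Psi$, as the integer $M\to\infty$,*

$$\int\Psi\prod_{i=1}^nF(\mathbf w_i,Mx_{i2})\,d\mathbf w_i\to\int\Psi\prod_{i=1}^n\Big\{\int_0^1F(\mathbf w_i,z)dz\Big\}d\mathbf w_i.$$

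**Proof.** By dominated convergence, the Fejér means of $F$ in $z$ converge to $F$ in the norm $\int\sup_z|\cdot|\,d\mathbf w$. It therefore suffices to treat trigonometric polynomials in $z$ with integrable coefficients. Expand the product and apply the Riemann–Lebesgue lemma. ∎

### A.4. Remaining proofs

**Proof of Theorem 4(b).** Take $X_3,\ldots,X_d$ to be irrelevant, uniform, and independent of everything else. Fix a small $\eta$, and apply Lemma A.4 with $k=\lceil(1+\eta)/r_n\rceil$ and $s_0=(1-\eta)\log\Gamma/\pi$. Put

$$b=\frac{(1-\eta)R}{2L},\qquad\theta_n=2bs_0=\{1+o(1)\}\frac{(1-\eta)^2}{(1+\eta)^2}\,\frac{\delta_n}2.$$

Let $u(z)$ be the quantile function of $f_0$ evaluated at $1-|2z-1|$, for $z\in[0,1]$, and extend it periodically. It is continuous, and maps the uniform distribution to $f_0$. Define

$$h_\pm(x,z)=\frac{f_{\pm s_0(2x-1)}(u(z))}{f_0(u(z))}.$$

Then $\int_0^1h_\pm(x,z)dz=1$. By (A.8), $\sup h_\pm/\inf h_\pm\le\{1+o(1)\}e^{\pi s_0}\le\Gamma$ for large $n$.

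Consider two auxiliary models, in which $Z\in[0,1]$ is unobserved and $X_2$ is uniform and independent of everything else:

$$\begin{aligned}Q_0:&\quad(X_1,Z)\sim h_+,\qquad Y=R/2+bu(Z)+\varepsilon,\\Q_1:&\quad(X_1,Z)\sim h_-,\qquad Y=R/2+2\theta_n(X_1-1/2)+bu(Z)+\varepsilon.\end{aligned}$$

For large $n$, both regression functions take values in $[0,R]$. In either model, given $X_1=x$,

$$Y-R/2-\theta_n(x-1/2)=U+\varepsilon,$$

where $|U|\le R$ and $U$ has the same first $k$ moments as $W_b$.

Relative to $N(0,\sigma^2)$, the density of $U+\varepsilon$ is $\sum_jE(U/\sigma)^j\mathrm{He}_j(y/\sigma)/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. As $EU=0$, Jensen's inequality bounds this density below by $e^{-R^2/(2\sigma^2)}$. Orthogonality now gives

$$\chi^2(Q_1,Q_0)\le4e^{R^2/(2\sigma^2)}\sum_{j>k}\frac{(R/\sigma)^{2j}}{j!}=n^{-1-\eta+o(1)}.$$

The total variation distance between samples of size $n$ from $Q_0$ and $Q_1$ therefore tends to zero.

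Now replace $Z$ by $MX_2$, for an integer $M$. That is, use the design density $h_\pm(x_1,Mx_2)$ and the component $\alpha_2(x_2)=bu(Mx_2)$. The resulting models satisfy (A1′), (A2) and (A3), and have continuous densities and components. For each $n$, Lemma A.5 lets us choose $M$ so that the probabilities of $\{1\in\tilde{\mathcal S}_n\}$ are within $1/n$ of those under $Q_0$ and $Q_1$, respectively.

In the first model $\alpha_1=0$. In the second, $\Delta_1=2\theta_n(1-2/N)\ge(1-\zeta)\delta_n$ for small $\eta$ and large $n$. ∎

**Proof of Corollary 1.** The two models just constructed lie in $\mathcal P$, with slopes $0$ and $2\theta_n$. Truncate any estimator to $[0,2\theta_n]$, which does not increase either risk. Its risks under $Q_0$ and $Q_1$ then sum to at least $2\theta_n\{1-o(1)\}$. Lemma A.5 transfers this bound to $\mathcal P$. Letting $\eta\to0$ gives the lower bound $\{1+o(1)\}\delta_n/2$.

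For the upper bound, take $N=\lceil\log n\rceil$ and $\tau=\sqrt{\log n}/A_n$. Let $C$ and $C'$ be the last and first slabs in direction 1. For these two slabs, consider

$$N\,E[e^{\mathrm it(Y-sX_1)}1\{\mathbf X\in\text{slab}\}],\qquad t\in T,\quad s\in n^{-1}\mathbb Z\cap[-R,R].$$

Accept a model in $\mathcal P$ if all these quantities differ from their empirical versions by less than $N\log n/\sqrt n$. By Hoeffding's inequality, the true model is accepted with probability $1-o(1/n)$, uniformly over $\mathcal P$. Let $\hat\theta$ be the midpoint of the infimum and supremum of the accepted slopes, or zero if there are none. These extremes are semicontinuous functions of the empirical quantities, so $\hat\theta$ is measurable.

Take two accepted models with slopes $\theta'$ and $\theta'+\Delta$, where $0<\Delta\le2R$, and subtract $\theta'X_1$ from the response in both. The displayed quantities are $\Gamma\tau$-Lipschitz in $s$, and $\varphi\ge n^{-o(1)}$ on $T$. Thus, for each of the two slabs, the transforms $\mathcal F\omega$ of the two modified models differ by at most $n^{-1/2+o(1)}$ on $T$.

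In the first modified model $X_1$ is irrelevant, so its measures $\omega_C,\omega_{C'}$ can serve as $\mu_1,\mu_0$ in Lemma A.3. The second has a regression function with values in $[0,R+\Delta]$, and gap $\Delta(1-2/N)$. Apply the lemma to the second model, with $\kappa=1/2$, $c=1$ and $R'=0$:

$$\Delta(1-2/N)\le\{1+o(1)\}\frac{(2\log\Gamma+3\eta)(R+\Delta+2\eta)}{\pi(1-\eta)}\,r_n.$$

Since $\eta$ is arbitrary, $\Delta\le\{1+o(1)\}\delta_n$. Hence $|\hat\theta-\theta|\le\{1+o(1)\}\delta_n/2$ when the true model is accepted. Otherwise the error is at most $2R$. ∎

**Proof of Theorem 5.** We may take $d=2$, since independent uniform covariates can be appended. A pair $(p,f)$ denotes the model with design density $p$ and $m(\mathbf x)=f(x_2)$. Its response is binary in case (a), and its errors are $N(0,1)$ in case (b). For $0<\eta<1/8$, define functions of period one in $z$ as follows.

- In case (a), $g(z)=\cos(2\pi z)$ and $h(x_1,z)=1+\eta x_1g(z)$.
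- In case (b), $g$ is the quantile function of $W_1$ on $(0,1)$, with $g(0)=0$, and $h(x_1,z)=W_1\{g(z)-\eta x_1\}/W_1\{g(z)\}$.

In both cases $\int_0^1h\,dz=1$ and $|\log h|\le2\eta$. Perturb $(p,f)$ to

$$p_M(\mathbf x)\propto p(\mathbf x)h(x_1,Mx_2),\qquad f_M(x_2)=f(x_2)+\eta g(Mx_2).$$

For every integer $M$, this changes $\log p$ by at most $4\eta$ in the supremum norm. It changes $f$ by at most $\eta$, in the supremum norm in case (a) and in $L_2$ in case (b).

By Lemma A.5, as $M\to\infty$ the normalizing constant tends to one, and for each $n$ the probability of every sample event converges to its probability under a limit model. In case (b), first multiply by a continuous periodic cutoff $0\le\chi(z)\le1$ that vanishes near the integers. The mass removed is $O\{\int_0^1(1-\chi)\}$ uniformly in $M$, and so can be made arbitrarily small.

The limit model has design density $p$, and

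$$\text{(a)}\quad E(Y|\mathbf X)=f(X_2)+\eta^2X_1/2,\qquad\text{(b)}\quad Y=f(X_2)+\eta^2X_1+(\eta S+\varepsilon).$$

Here $S\sim W_1$ is independent of $(\mathbf X,\varepsilon)$. In both cases $1\in\mathcal S_0$. Provided that this model is in the class, the hypothesis gives $P(1\in\tilde{\mathcal S}_n)\to1$ under it. So, for any $j$, we can choose an arbitrarily large $n$, and then $M$, such that $P(1\in\tilde{\mathcal S}_n)>1-1/j$ under $(p_M,f_M)$.

Start from $p=1$ and $f=1/2$, and repeat this step with sizes $\eta_j$ and sample sizes $n_1<n_2<\cdots$. Choose the $\eta_j$ successively, small enough that

$$8\sum_j\eta_j<\min(1,\log\Gamma),\qquad n_j\sum_{i>j}\eta_i\le1/j.$$

All the models that occur then belong to the class. The pairs converge to a member $(p_\infty,f_\infty)$ of the class, for which $1\notin\mathcal S_0$. At sample size $n_j$, its total variation distance from the $j$-th perturbed model is $O(n_j\sum_{i>j}\eta_i)=O(1/j)$. Under $(p_\infty,f_\infty)$ we thus have $P(1\in\tilde{\mathcal S}_{n_j})\to1$. ∎

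## References

Ben-Moshe, D. and Genesove, D. (2026). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012-1041.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40**, 2667-2696.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22**, 106-117.

D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econom. Theory* **29**, 213-224.

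Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* **106**, 544-557.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* **68**, 39-49.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* **38**, 2282-2313.

Huang, J. Z. and Yang, L. (2004). Identification of non-linear additive autoregressive models. *J. Roy. Statist. Soc. Ser. B* **66**, 463-477.

Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues.* Springer, Berlin.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Adv. Neural Inf. Process. Syst.* **37**.

Lin, Y. and Zhang, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* **34**, 2272-2297.

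Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? *Constr. Approx.* **1**, 71-91.

Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. *J. Roy. Statist. Soc. Ser. B* **71**, 1009-1030.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925-938.

Rosenbaum, P. R. (2002). *Observational Studies.* 2nd edition. Springer, New York.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514-1538.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689-705.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

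Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981-2007.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43**, 2982-2993.

Xue, L. (2009). Consistent variable selection in additive models. *Statist. Sinica* **19**, 1281-1296.
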